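\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\title{Polynomial-time clustering below the low-degree barrier\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds against low-degree polynomials are the standard evidence that clustering an isotropic Gaussian mixture is computationally hard when the dimension $p$ exceeds the number $n$ of points. We show that this evidence can be defeated by textbook algorithms. We exhibit a balanced mixture of $K$ Gaussians, invariant under rotations and under permutations of the points, that recursive PCA bisection clusters perfectly, whereas no polynomial of degree $n^{1/7-o(1)}$ improves on the trivial estimator. For a second mixture, a greedy centroid rule succeeds at the minimax separation $\sqrt{pK\log(n)/n}$, whereas polynomials of degree $n^{\Omega(1)}$ fail up to the spectral threshold $\sqrt{pK^2/n}$. The low-degree prediction is then wrong by a polynomial factor. Both results follow from a general lower bound: if a mixture can only be uncovered through many successive rounds of elementary steps, then it requires a very large degree. The bound also holds for sums of arbitrary functions of few observations. Its proof combines a one-round inequality in a weighted norm with an interpolation argument that compounds the rounds.
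\end{abstract}

\section{Introduction}
This paper asks whether low-degree polynomials correctly predict the computational limits of high-dimensional clustering. Much of what is believed about these limits rests on that prediction \cite{EGV24,EGV25,CV26a,CV26b}.

\paragraph{Set-up.}
The labels $k_1,\ldots,k_n$ are i.i.d.\ uniform on $[K]=\{1,\ldots,K\}$, and $G^*_a=\{i:k_i=a\}$. Given the labels and the means $\mu_1,\ldots,\mu_K\in\R^p$, the observations $Y_i\sim\mathcal N(\mu_{k_i},I_p)$ are independent. The separation is $\Delta^2=\min_{a\neq b}\|\mu_a-\mu_b\|^2/2$. We always assume $p\geq n\geq 2$.

\paragraph{The low-degree barrier.}
Even, Giraud and Verzelen \cite{EGV24} showed that the minimax separation for perfect clustering is of order $\log(n)\vee\sqrt{pK\log(n)/n}$. For independent random means, they also showed that polynomials of polylogarithmic degree cannot estimate $\1_{k_1=k_2}$ unless
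\begin{equation}\label{eq:barrier}
\Delta^2\gtrsim \sqrt{pK^2/n}\wedge\sqrt p ,
\end{equation}
up to logarithmic factors.

Going from such a statement to computational hardness is a heuristic step. The usual justification is that low-degree polynomials can emulate spectral and message passing methods. The heuristic is trusted for models that are noisy and invariant under permutations, since these features appear to rule out algebraic shortcuts \cite{Hopkins,SW22,Wein25}. Gaussian mixtures in high dimension have both features.

Practical clustering procedures, however, work in rounds. They isolate a group, and then start again with this knowledge. Emulating such a procedure by a polynomial multiplies the degree at each round. This raises two questions.
\begin{enumerate}
\item Is this growth of the degree unavoidable?
\item Can a simple polynomial-time procedure cluster a high-dimensional isotropic mixture below its low-degree barrier?
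\end{enumerate}

\paragraph{Our contribution.} We answer both questions positively.
\begin{enumerate}
\item We prove a lower bound on the degree in terms of the number of rounds (Theorem~\ref{thm:main}), for Gaussian priors with correlated means. A polylogarithmic number of rounds forces a polynomial degree. Under an additional symmetry, the degree is exponential in the number of rounds.
\item We give two mixtures that are perfectly clustered in polynomial time (Theorems~\ref{thm:tree} and~\ref{thm:chain}), and on which polynomials of very large degree are trivial (Corollaries~\ref{cor:tree} and~\ref{cor:chain}). The means are arranged along a binary tree in the first one, and along a chain in the second one.
\end{enumerate}

\begin{center}
\begin{tabular}{c|c|c|c}
Means & Separation $\Delta^2$ & Degree that fails & Algorithm that succeeds\\\hline
\vphantom{\Big|}Tree, $K\asymp n^{1/7}$ & $C\sqrt{pK\log(n)/n}$ & $n^{1/7-o(1)}$ & recursive PCA bisection\\
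\vphantom{\Big|}Chain, $K\asymp n^{\kappa}$ & $C\sqrt{pK\log(n)/n}$ to $\frac1{64}\sqrt{pK^2/n}$ & $n^{(1-7\kappa)/6-o(1)}$ & greedy centroid rule
\end{tabular}\\ \medskip
\textit{Two easy problems predicted to be hard. Here $0<\kappa<1/7$, and $p\geq n\log n$ in the first row.}
\end{center}

Degree $D$ is customarily read as running time $\exp(\widetilde\Theta(D))$. The heuristic thus predicts time $\exp(n^{\Omega(1)})$ for both problems. For the chain, it does so across the whole range between the minimax separation and \eqref{eq:barrier}, although time $O(npK)$ is enough.

The main difficulty is that polynomials do carry out the first rounds. Parts of the signal lie well above the spectral threshold, so cumulant expansions diverge. We need to use the fact that what is learned in one round saturates before it is passed on to the next.

\paragraph{Literature review.}
The low-degree framework for estimation is due to Schramm and Wein \cite{SW22}, and was sharpened by Sohn and Wein \cite{SoW25}. The bound of \cite{EGV24} has been extended to lower dimensions in \cite{EGV25,CV26a,CV26b}. For a rank-one signal, approximate message passing and polynomials are known to reach the same accuracy \cite{MW25,Li26,FJSW26}. Our results show that iterative methods can be far more powerful than polynomials when the rank grows.

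Several failures of low-degree predictions are known. They exploit error-correcting codes \cite{HW21,BHJK25}, lattice reduction in almost noiseless models \cite{ZSWB22,DK22}, a very small spectral gap \cite{BHJK25}, or points concentrated near a subspace \cite{JV26}. The closest to ours concerns broadcasting on trees, where belief propagation can recover the root although polynomials need a degree exponential in the depth \cite{KM22,HM25}. In that model, the tree is known and the observations are not exchangeable. In ours, the observations are exchangeable, the whole structure is latent, and the noise dominates every entry.

The chain is an instance of spatial coupling, an idea from coding theory \cite{KRU11} that has been used in compressed sensing \cite{KMSSZ12} and in matrix estimation \cite{BDMKLZ16}. Recursive bisection is classical \cite{Boley98}, and its benefits for hierarchical models are studied in \cite{BXKS11,LLB22}. Following PCA by a Lloyd step without diagonal terms is as in \cite{Ndaoud22}. The algorithms are therefore not new. What is new is the lower bound that separates them from polynomials.

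\paragraph{Outline and notation.}
Section~\ref{sec:low} contains the lower bounds, Section~\ref{sec:algo} the algorithms, and Section~\ref{sec:disc} a discussion. The proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2$ norm of a random variable, and $\|\cdot\|_{op}$ for the operator norm. The letters $c,C$ denote positive numerical constants. For a target separation $\bar\Delta^2$, we set
\[
m=\frac nK\qquad\text{and}\qquad s=\frac{m\bar\Delta^4}{p}.
\]
The separation $\sqrt{pK\log(n)/n}$ corresponds to $s=\log n$, and $\sqrt{pK^2/n}$ corresponds to $s=K$.

\section{Low degree polynomial lower bound}\label{sec:low}

\begin{definition}\label{def:prior}
Let $\Gamma$ be a $K\times K$ positive semidefinite matrix. Under the prior $\Gamma$, the $p$ vectors $(\mu_{1\alpha},\ldots,\mu_{K\alpha})$, $\alpha\in[p]$, are i.i.d.\ $\mathcal N(0,\Gamma/p)$ and independent of the labels. We single out two cases, in which the vectors $\nu$ are independent.
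\begin{itemize}
\item \textbf{Tree.} Let $K=2^J$. A node is a dyadic interval $u\subset[K]$ with $|u|\geq2$. Let $\psi_u$ be equal to $1$ on the first half of $u$, to $-1$ on the second half, and to $0$ elsewhere. Set
\[
\mu_a=\sum_u\psi_u(a)\,\nu_u,\qquad \nu_u\sim\mathcal N(0,\gamma_uI_p/p),\qquad \gamma_u=\bar\Delta^2/\sqrt{2|u|}.
\]
\item \textbf{Chain.} Set
\[
\mu_a=\nu_{a-1}+\nu_a,\qquad \nu_a\sim\mathcal N(0,\gamma_aI_p/p),\qquad \gamma_a=\bar\Delta^2\max(1,2^{-a}\sqrt m).
\]
\end{itemize}
\end{definition}

We have $\E\langle\mu_a,\mu_b\rangle=\Gamma(a,b)$. In both cases, $\Delta^2=(1+o(1))\bar\Delta^2$ with high probability in the regimes considered below. For the tree, all the clusters play the same role, and $\E\|\mu_a-\mu_b\|^2/2\in[\bar\Delta^2,1.71\bar\Delta^2]$ for all $a\ne b$. The choice of $\gamma_u$ gives the same signal-to-noise ratio to every bisection. For the chain, only the first $O(\log n)$ means stand out.

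Let $\cF_D$ be the set of all sums $\sum_{|I|\leq D}f_I((Y_i)_{i\in I})$ of square-integrable functions of at most $D$ observations. Such classes appear in \cite{BBHLS21,Kunisky25}. The set $\cF_D$ contains all polynomials of degree $D$, so a lower bound on
\[
MMSE_{\leq D}=\inf_{f\in\cF_D}\E\big[(f(Y)-\1_{k_1=k_2})^2\big]
\]
applies to the risk studied in \cite{EGV24}. The estimator $f=0$ has risk $1/K$. The statement $MMSE_{\leq D}=(1-o(1))/K$ is the usual evidence that partial recovery is hard \cite{EGV25,CV26a}.

We now formalize the rounds. For a partition $\cP_\ell$ of $[K]$ into \emph{cells}, let $P_\ell$ be the orthogonal projection of $\R^K$ on the vectors that are constant on each cell. The matrix $\Gamma_\ell=(I-P_\ell)\Gamma$ is the part of the signal that distinguishes clusters of a same cell. We write $\Gamma_\ell^{U}$ for its restriction to the rows in $U\subset[K]$.

\begin{definition}\label{def:cascade}
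Let $S\geq1$. A sequence $\cP_0,\ldots,\cP_L$ of partitions of $[K]$, each refining the previous one, is an $S$-cascade of depth $L$ if $a\mapsto\Gamma(a,a)$ is constant on the cells of $\cP_0$ and if, for all $1\leq\ell\leq L$,
\begin{align}
&\Gamma_\ell P_{\ell-1}=0,\label{eq:C1}\\
&\frac{m}{p|U|}\|\Gamma_\ell^{U}\|_{op}^2\leq\frac1{128}\quad\text{for every cell $U$ of $\cP_{\ell-1}$},\label{eq:C2}\\
&\frac mp\sum_{b}\Gamma_\ell(a,b)^2\leq S\quad\text{for every $a\in[K]$}.\label{eq:C3}
\end{align}
\end{definition}

Suppose that the $\cP_{\ell-1}$-cell of every point is known. Condition \eqref{eq:C1} says that correlating with the centroids of these cells reveals nothing beyond $\cP_\ell$. Condition \eqref{eq:C2} says the same of PCA within a cell: the remaining signal is below the spectral threshold for $m|U|$ points. So one round goes at most from $\cP_{\ell-1}$ to $\cP_\ell$. Condition \eqref{eq:C3} is only a bound on the total signal.

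Let $\cC$ be the $\sigma$-field generated by the $\cP_L$-cells of $k_1,\ldots,k_n$.

\begin{thm}\label{thm:main}
There is a numerical constant $c>0$ with the following property. Let $\Gamma$ admit an $S$-cascade of depth $L$, and let $D\geq1$ satisfy $SD\log n\leq c\,m^{1/6}$. Assume one of the two conditions
\begin{enumerate}
\item[(a)] $\Gamma_\ell P_\ell=0$ for all $1\le\ell\le L$, and $\displaystyle 2D\leq\Big(\frac{\log m}{3\log(128S)}\Big)^{L}$;
\item[(b)] $L\geq(\log m)^3$.
\end{enumerate}
Then, for every $f\in\cF_D$ and every function $x$ of the labels such that $\E[x|\cC]=0$,
\begin{equation}\label{eq:corr}
\E[f(Y)x]^2\leq 2m^{-1/6}\,\E[f(Y)^2]\,\E[x^2].
\end{equation}
In particular,
\begin{equation}\label{eq:mmse}
MMSE_{\leq D}\geq\frac1K\Big(1-\frac{2|\cP_L|}{K}-4m^{-1/6}\Big).
\end{equation}
\end{thm}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}, and the next two corollaries in Appendix~\ref{app:cor}. In both corollaries, $n\to\infty$.

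\begin{cor}[Tree]\label{cor:tree}
Fix $\varepsilon>0$ and $\rho\geq1$. Consider the tree prior with $n^{\varepsilon}\leq K\leq n^{1/7}$ and $s\to\infty$. Then $MMSE_{\leq D}=(1-o(1))/K$ in each of the following cases:
\begin{enumerate}
\item[(i)] $s=O((\log n)^\rho)$ and $D\leq K^{1/\rho-\varepsilon}$;
\item[(ii)] $s\leq K^{1/\log\log n}$ and $D\leq(\log n)^\rho$.
\end{enumerate}
\end{cor}

\begin{cor}[Chain]\label{cor:chain}
Consider the chain prior with $(\log n)^4\leq K\leq\sqrt n$ and $s\geq1$. If
\[
\bar\Delta^2\leq\frac1{64}\sqrt{\frac{pK^2}{n}}\qquad\text{and}\qquad D\leq\frac{c\,m^{1/6}}{24\,s\log n},
\]
then $MMSE_{\leq D}=(1-o(1))/K$.
\end{cor}

\paragraph{Sketch of the proof.}
As in \cite{SW22}, we first average $f(Y)$ over part of the randomness. As in \cite{EGV25}, we use that the means can be integrated exactly given the labels. This leaves a function $h$ of the labels and of the noise. In the spirit of \cite{SoW25}, we expand $h$ orthogonally in these independent variables. The normalized squared coefficients form a probability distribution $\pi$ on the terms of the expansion. For a given term, let $N_\ell$ be the number of labels on which it depends more finely than through their $\cP_\ell$-cell. We know that $N_0\leq D$, and we want to show that $N_L=0$ with high $\pi$-probability.

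Changing the label $k_i$ acts on $h$ as a differential operator in the noise. The only significant part of this operator transfers a fine dependence from another point $j$ to the point $i$. By \eqref{eq:C2}, the transfer is contracting, unless the term already depends on $k_i$ beyond $\cP_{\ell-1}$. In that case, it may gain a factor $S$. A weighted norm absorbs this factor. In case (a), with $R=m^{1/3}$, we obtain
\[
\pi\big[R^{N_\ell}\big]\lesssim\pi\big[(128S)^{N_{\ell-1}}\big].
\]
The right-hand side may be exponentially large in $D$. But $\pi$ is a probability distribution, and this is where saturation enters. By Jensen's inequality, the right-hand side is at most $\pi[R^{N_{\ell-1}}]^{\theta}$, with $\theta=\log(128S)/\log R$. Each round thus multiplies $\log\pi[R^{N_\ell}]$ by $\theta$. Case (b) is similar, with blocks of rounds.

\section{Clustering below the low-degree barrier}\label{sec:algo}

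\subsection{Recursive bisection for the tree}
Let $Y'$ and $Y''$ be two disjoint blocks of $p'=\lfloor p/2\rfloor$ columns of $Y$. We bisect a set $I\subset[n]$ in two steps.
\begin{enumerate}
\item Compute a unit leading eigenvector $\hat v$ of $HY'_I(Y'_I)^TH$, where $H$ is the centering projection of $\R^I$.
\item Split $I$ according to the sign of $T_i=\sum_{j\in I\setminus\{i\}}\hat v_j\langle Y''_i,Y''_j\rangle$.
\end{enumerate}
The partition $\hat G$ is obtained from $I=[n]$ by bisecting recursively to depth $J$.

\begin{thm}\label{thm:tree}
There are numerical constants $C_0,n_0$ with the following property. Consider the tree prior with $n\geq n_0$, $p\geq n\log n$, $K\leq\sqrt n$ and $C_0\log n\leq s\leq m$. Then $\hat G=G^*$ with probability at least $1-1/n$.
\end{thm}

The proof is in Appendix~\ref{app:tree}. The induced estimator of $\1_{k_1=k_2}$ has risk at most $1/n$. For $s=C_0\log n$ and $K\asymp n^{1/7}$, Corollary~\ref{cor:tree}(i) says that degree $n^{1/7-o(1)}$ cannot go below $(1-o(1))/K$. By Corollary~\ref{cor:tree}(ii), polylogarithmic degrees still fail if the separation is increased by any polylogarithmic factor.

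\subsection{A greedy centroid rule for the chain}
Set $\hat G_1=\{i:\|Y_i\|^2\geq p+\gamma_0\}$. For $a=1,\ldots,K-1$, let $\bar Y_a$ be the centroid of $\hat G_a$, and set
\[
\hat G_{a+1}=\big\{i\notin\hat G_1\cup\ldots\cup\hat G_a:\ \langle Y_i,\bar Y_a\rangle\geq\gamma_a/2\big\}.
\]
This takes $O(npK)$ operations, which is the cost of one Lloyd iteration.

\begin{thm}\label{thm:chain}
There are numerical constants $C_0,n_0$ with the following property. Consider the chain prior with $n\geq n_0$, $(\log n)^4\leq K\leq\sqrt n$ and $C_0\log n\leq s\leq m$. Then $\hat G_a=G^*_a$ for all $a$, with probability at least $1-1/n$.
\end{thm}

The proof is in Appendix~\ref{app:chain}. Together with Corollary~\ref{cor:chain}, this gives the second row of the table.

\section{Discussion}\label{sec:disc}

\subsection{Comparison to the known failures}
The precautions that usually come with the low-degree heuristic do not exclude our examples.

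\paragraph{Noise and symmetry.} Let $W$ be an independent standard Gaussian matrix. Replacing $Y$ by $\sqrt{1-\delta}\,Y+\sqrt\delta\,W$ only multiplies $\bar\Delta^2$ by $1-\delta$. Both algorithms therefore tolerate any constant noise rate $\delta<1$, up to a change of $C_0$. The law of $Y$ is invariant under permutations of the points and rotations of $\R^p$.

\paragraph{Preprocessing.} Polynomials may fail simply because they cannot truncate large values. Here, every entry of $Y$ has variance $1+o(1)$ given the labels. Moreover, $\cF_D$ is stable under any transformation of the individual observations. It also contains the polynomials of degree $D/2$ in the entries of any bounded kernel matrix.

\subsection{A symmetric testing problem}
The failure is not due to the rarity of the event $\{k_1=k_2\}$. Consider the chain under the assumptions of both Corollary~\ref{cor:chain} and Theorem~\ref{thm:chain}. Let $a=\lfloor K/2\rfloor$ and $x=\mathrm{sign}(|G^*_a|-|G^*_{a+1}|)$. Let $\P_+$ and $\P_-$ be the laws of $Y$ given this sign, ties being broken by a fair coin. Both laws are invariant under permutations and rotations. Ties have probability $o(1)$, so the greedy rule distinguishes them with probability $1-o(1)$.

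On the other hand, $a$ and $a+1$ lie in the same cell of the cascade of Appendix~\ref{app:cor}, so $\E[x|\cC]=0$. For $f\in\cF_D$, put $\delta_f=\E_+f-\E_-f=2\E[fx]$. Applying \eqref{eq:corr} to $f-\E f$ gives
\[
\delta_f^2\leq 8m^{-1/6}\,\mathrm{Var}(f)=m^{-1/6}\big(4\mathrm{Var}_+(f)+4\mathrm{Var}_-(f)+2\delta_f^2\big).
\]
Hence $\delta_f^2=o(\mathrm{Var}_+(f)+\mathrm{Var}_-(f))$: no element of $\cF_D$ separates the two laws, even weakly.

\subsection{Independent means}
For $\Gamma=\bar\Delta^2I$ and $1\leq s\leq K/128$, repeating the trivial partition gives an $s$-cascade of any depth. Theorem~\ref{thm:main} then recovers the barrier $\sqrt{pK^2/n}$ of \cite{EGV24,EGV25} for $K\leq n^{1/7-\varepsilon}$. In this case the rounds make no progress at all, while in our examples they make slow progress. The criterion $MMSE_{\leq D}=(1-o(1))/K$ does not tell these two situations apart. This suggests trusting a low-degree barrier only if it persists when the estimator is given, for free, everything that it can already learn.

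\subsection{Limitations}
Our examples have correlated means. They do not contradict the conjecture of \cite{EGV24} that \eqref{eq:barrier} is necessary in the worst case over the means. They are easy to distinguish from pure noise, so they say nothing about Hopkins' conjecture \cite{Hopkins} on testing against a product measure. For the tree, the discrepancy in separation that we prove exceeds every power of $\log n$, but it is not polynomial. Finally, we do not expect the exponent $1/6$ to be optimal.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first deduce \eqref{eq:mmse} from \eqref{eq:corr}. Let $x=\1_{k_1=k_2}$ and $\bar x=\E[x|\cC]$, so that $\E[x^2]=1/K$ and $\E[\bar x^2]=|\cP_L|/K^2$. For $f\in\cF_D$ with $\E[f^2]=1$, we get
\[
\E[fx]^2\leq2\E[f\bar x]^2+2\E[f(x-\bar x)]^2\leq \frac{2|\cP_L|}{K^2}+\frac{4m^{-1/6}}{K}.
\]
Since $\cF_D$ is a linear space, $MMSE_{\leq D}$ is $1/K$ minus the supremum of the left-hand side.

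We turn to \eqref{eq:corr}. The constant $c$ is chosen small enough throughout, which forces $m$ and $n$ to be large. Set
\[
R=m^{1/3}\qquad\text{and}\qquad d_0=\lceil20D\log n\rceil\leq p.
\]
Every subfamily of the observations follows a finite mixture of Gaussians, so polynomials are dense in the corresponding $L^2$ space. We may therefore assume that each $f_I$ is a polynomial, of arbitrary degree. We normalize $\E[f^2]=1$.

\paragraph{Averaging.}
Write $Y=X+(Z+Z')/\sqrt2$, where $X_i=\mu_{k_i}$ and $Z,Z'$ are independent standard Gaussian matrices. Define
\[
h(k,Z)=\E[f(Y)\,|\,k,Z],\qquad f_0(Z)=\E\big[f((Z+Z')/\sqrt2)\,\big|\,Z\big],\qquad
\nabla_{ij}=\frac1{\sqrt p}\sum_{\alpha=1}^p\partial_{i\alpha}\partial_{j\alpha},
\]
where $\partial_{i\alpha}=\partial/\partial Z_{i\alpha}$. The function $h$ is the average of $f_0(Z+\sqrt2X)$ over $X$, and $X$ is a centered Gaussian matrix given the labels. The heat semigroup formula gives
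\begin{equation}\label{eq:heat}
h=\exp\Big(\frac1{\sqrt p}\sum_{i,j}\Gamma(k_i,k_j)\nabla_{ij}\Big)f_0 .
\end{equation}
Here and below, the exponential series are finite, because they act on polynomials.

Let $\bar h=\E[h|\cC,Z]$. If $\E[x|\cC]=0$, then $\E[fx]=\E[hx]=\E[(h-\bar h)x]$. It is thus enough to prove
\begin{equation}\label{eq:goal}
\|h-\bar h\|^2\leq2m^{-1/6}.
\end{equation}

Let $\cH_d$ be the span of the functions of $(k,Z)$ that depend on at most $D$ of the pairs $(k_i,Z_i)$, and that are polynomials of degree at most $d$ in $Z$. Let $h_d\in\cH_d$ be the Hermite component of $h$ of degree $d$ in $Z$. Half of the noise has been averaged out, so Mehler's formula yields $\sum_d2^d\|h_d\|^2\leq1$. In particular, $g=\sum_{d\leq d_0}h_d$ satisfies $\|g\|\le1$ and $\|h-g\|^2\leq n^{-13}$. If $\|g\|\leq1/n$, then \eqref{eq:goal} holds. From now on, we assume $\|g\|>1/n$.

\paragraph{Levels and weights.}
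Decompose the functions of one label into the orthogonal ranges of
\[
P_0,\quad P_1-P_0,\quad\ldots,\quad P_L-P_{L-1},\quad I-P_L,
\]
which we call levels $0,1,\ldots,L+1$. Constants have level $0$. Doing this for each label, any function $\varphi(k,Z)$ splits orthogonally as $\sum_\tau\varphi_\tau$, with $\tau\in\{0,\ldots,L+1\}^n$. Define
\[
\pi(\tau)=\|g_\tau\|^2/\|g\|^2\qquad\text{and}\qquad N_\ell(\tau)=|\{i:\tau_i>\ell\}|.
\]
We write $\pi[\,\cdot\,]$ for the expectation under $\pi$. Since $g\in\cH_{d_0}$, we have $N_L\leq\ldots\leq N_0\leq D$ on the support of $\pi$. Moreover,
\begin{equation}\label{eq:NL}
\|h-\bar h\|^2\leq\pi(N_L\geq1)+n^{-13}.
\end{equation}
Given weights $1=w_0\leq w_1\leq\ldots\leq w_{L+1}\leq R$, put $w(\tau)=\prod_iw_{\tau_i}$. Let $\pi_w$ be the probability distribution proportional to $w(\tau)\pi(\tau)$. The next lemma, proved in Section~\ref{app:round}, controls one round.

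\begin{lem}\label{lem:round}
Let $1\leq\ell\leq L$ and $\ell'\in\{\ell-1,\ell\}$ satisfy $\Gamma_\ell P_{\ell'}=0$. If $w_\ell\geq128S$ and $w_{\ell'+1}\geq R/2$, then
\[
\pi_w[N_\ell]^{1/2}\leq\tfrac12\,\pi_w[N_{\ell'}]^{1/2}+\tfrac18 .
\]
\end{lem}

Set $\beta_\ell=\log\pi[R^{N_\ell}]$, so that $\beta_0\leq D\log R$. We show that, in both cases,
\begin{equation}\label{eq:beta}
\beta_L\leq\tfrac12\log R+2\log(16/15).
\end{equation}
Markov's inequality then gives $\pi(N_L\geq1)\leq1.14\,m^{-1/6}$, and \eqref{eq:goal} follows from \eqref{eq:NL}.

\paragraph{Case (a).}
Let $\theta=\log(128S)/\log R\leq1/2$. Fix $\ell\geq1$. Give weight $1$ to the levels below $\ell$, weight $128S$ to level $\ell$, and weight $R$ to the levels above $\ell$. Lemma~\ref{lem:round} with $\ell'=\ell$ gives $\pi_w[N_\ell]\leq1/16$, hence $\pi_w(N_\ell=0)\geq15/16$. Therefore
\[
\pi[R^{N_\ell}]\leq\pi[w]\leq\tfrac{16}{15}\,\pi[w\1_{N_\ell=0}]\leq\tfrac{16}{15}\,\pi\big[R^{\theta N_{\ell-1}}\big]\leq\tfrac{16}{15}\,\pi[R^{N_{\ell-1}}]^{\theta},
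\]
where the last step is Jensen's inequality. So $\beta_\ell\leq\theta\beta_{\ell-1}+\log(16/15)$. Assumption (a) reads $\theta^LD\leq1/2$, and \eqref{eq:beta} follows.

\paragraph{Case (b).}
Let $t=\lceil\log_2(8\sqrt D)\rceil$ and $r=\lceil\log_2(R)\log(4D)\rceil$. We have $rt\leq(\log m)^3\leq L$. Fix $0\le\ell\leq L-t$. Give weight $1$ to the levels up to $\ell$, weight $R/2\geq128S$ to the levels $\ell+1,\ldots,\ell+t$, and weight $R$ to the higher levels. By \eqref{eq:C1}, Lemma~\ref{lem:round} applies to each of the pairs $(\ell+1,\ell),\ldots,(\ell+t,\ell+t-1)$, with these same weights. Hence
\[
\pi_w[N_{\ell+t}]^{1/2}\leq2^{-t}\sqrt D+\tfrac14\leq\tfrac38,
\]
and $\pi_w(N_{\ell+t}=0)\geq55/64$. As in case (a), we deduce $\pi[R^{N_{\ell+t}}]\leq\frac{64}{55}\pi[(R/2)^{N_\ell}]$. By Jensen's inequality,
\[
\beta_{\ell+t}\leq\Big(1-\frac1{\log_2R}\Big)\beta_\ell+\log\frac{64}{55}.
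\]
After $r$ iterations, we reach
\[
\beta_L\leq\beta_{rt}\leq e^{-r/\log_2R}D\log R+\log_2(R)\log\tfrac{64}{55}\leq\tfrac12\log R .
\]
This proves \eqref{eq:beta}, and the theorem.

\subsection{Three inequalities}

Define $\|\varphi\|_w^2=\sum_\tau w(\tau)\|\varphi_\tau\|^2$. Let $\|\cdot\|_i$ be the same norm with the factor $w_{\tau_i}$ omitted, and $\|\cdot\|_{ij}$ the norm with both $w_{\tau_i}$ and $w_{\tau_j}$ omitted. Then
\begin{equation}\label{eq:compare}
\|\varphi\|_i\leq\|\varphi\|_w\leq\sqrt R\,\|\varphi\|_i\qquad\text{and}\qquad\|\varphi\|_{ij}\leq\|\varphi\|_i\leq\sqrt R\,\|\varphi\|_{ij}.
\end{equation}
Let $E_j$ be the average over $(k_j,Z_j)$, and $E^Z_j$ the average over $Z_j$ only.

\begin{lem}\label{lem:three}
For $\varphi,\varphi_1,\ldots,\varphi_n\in\cH_d$, the following inequalities hold in the $L^2$ norm and in each of the weighted norms:
\begin{align}
\sum_{i,j}\|\nabla_{ij}\varphi\|^2&\leq d(1+d/p)\|\varphi\|^2,\label{eq:I1}\\
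\sum_{i:\,i\neq j}\|E_j^Z\nabla_{ij}\varphi\|^2&\leq(1+d/p)\|\varphi\|^2\quad\text{for every }j,\label{eq:I2}\\
\Big\|\sum_j(I-E_j)\varphi_j\Big\|^2&\leq D\sum_j\|\varphi_j\|^2.\label{eq:I3}
\end{align}
\end{lem}

\begin{proof}
The weights act only on the labels and fix the constants. They therefore preserve $\cH_d$, and they commute with $\nabla_{ij}$, $E_j$ and $E_j^Z$. So it is enough to treat the $L^2$ norm.

Let $v_1,\ldots,v_p$ have degree at most $d$ in $Z$, and set $y_i=\sum_\alpha\partial_{i\alpha}v_\alpha$. The adjoint $\partial^*_{i\alpha}=Z_{i\alpha}-\partial_{i\alpha}$ satisfies $\partial_{i\alpha}\partial^*_{i'\alpha}-\partial^*_{i'\alpha}\partial_{i\alpha}=\1_{i=i'}$. Also, $\sum_{i,\alpha}\|\partial_{i\alpha}y\|^2\leq d\|y\|^2$ for every $y$ of degree at most $d$. By the Cauchy--Schwarz inequality,
\[
\sum_\alpha\Big\|\sum_i\partial_{i\alpha}^*y_i\Big\|^2=p\sum_i\|y_i\|^2+\sum_{\alpha,i,i'}\langle\partial_{i'\alpha}y_i,\partial_{i\alpha}y_{i'}\rangle\leq(p+d)\sum_i\|y_i\|^2 .
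\]
Since $\sum_i\|y_i\|^2=\sum_\alpha\langle v_\alpha,\sum_i\partial^*_{i\alpha}y_i\rangle$, we obtain
\[
\sum_i\|y_i\|^2\leq(p+d)\sum_\alpha\|v_\alpha\|^2 .
\]
Taking $v_\alpha=\partial_{j\alpha}\varphi$ and summing over $j$ gives \eqref{eq:I1}. Taking $v_\alpha=E_j^Z\partial_{j\alpha}\varphi=E_j^Z[Z_{j\alpha}\varphi]$ and using Bessel's inequality gives \eqref{eq:I2}.

Finally, let $y=\sum_j(I-E_j)\varphi_j\in\cH_d$. Each term of the Hoeffding decomposition of $y$ involves at most $D$ points, so $\sum_j\|(I-E_j)y\|^2\leq D\|y\|^2$. Applying the Cauchy--Schwarz inequality to $\|y\|^2=\sum_j\langle(I-E_j)y,\varphi_j\rangle$ gives \eqref{eq:I3}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

Let $Q^i_\ell$ be the operator $I-P_\ell$ acting on the label $k_i$. It is an orthogonal projection for all our norms, and
\begin{equation}\label{eq:number}
\sum_i\|Q_\ell^ig\|_w^2=\pi_w[N_\ell]\,\|g\|_w^2 .
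\end{equation}
Define
\[
V=\frac{2\Gamma_\ell}{\sqrt p}\qquad\text{and}\qquad A_i=\sum_{j:\,j\neq i}V(k_i,k_j)\nabla_{ij}.
\]
Each operator $V(k_i,k_j)\nabla_{ij}$ preserves $\cH_d$, because $\nabla_{ij}$ cancels any function that does not involve both points $i$ and $j$.

The terms in the exponent of \eqref{eq:heat} commute with each other and with $A_i$. Subtracting $A_i$ replaces $\Gamma(k_i,k_j)$ by $(P_\ell\Gamma)(k_i,k_j)$ for all $j\neq i$. Besides, $\Gamma(k_i,k_i)$ is constant on the cells. So $e^{-A_i}h$ depends on $k_i$ only through its $\cP_\ell$-cell, that is, $Q_\ell^ie^{-A_i}h=0$. Split $A_i=B_i+B'_i$, with
\[
B_i=\sum_{j:\,j\neq i}E_jV(k_i,k_j)\nabla_{ij}\qquad\text{and}\qquad B'_i=\sum_{j:\,j\neq i}(I-E_j)V(k_i,k_j)\nabla_{ij}.
\]
The identity $Q_\ell^ie^{-A_i}h=0$ becomes
\begin{equation}\label{eq:identity}
Q_\ell^ig=Q_\ell^i\Big(B_ig+B_i'g-(e^{-A_i}-I+A_i)g-e^{-A_i}(h-g)\Big).
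\end{equation}
We first bound the operators, and then the four terms.

\paragraph{Bounds on the operators.}
Let $\varphi\in\cH_d$. By \eqref{eq:C3}, we have $\max V^2\leq4S/m$. Multiplication by $V(k_i,k_j)$ has norm at most $\max|V|$ for $\|\cdot\|_{ij}$. With \eqref{eq:compare} and \eqref{eq:I3}, this gives
\begin{equation}\label{eq:Bprime}
\|B'_i\varphi\|_i^2\leq\frac{4SDR}{m}\sum_{j:\,j\neq i}\|\nabla_{ij}\varphi\|_i^2 .
\end{equation}

For $B_i$, put $\varphi_{ij}=E_j^Z\nabla_{ij}Q^j_{\ell'}\varphi$. Since $VP_{\ell'}=0$, the $j$-th term of $B_i\varphi$ is
\[
b_{ij}=\frac1K\sum_{b}V(k_i,b)\,\varphi_{ij}\big|_{k_j=b}.
\]
It does not depend on $k_j$, so $\|b_{ij}\|_i=\|b_{ij}\|_{ij}$. The Cauchy--Schwarz inequality and \eqref{eq:C3} give
\begin{equation}\label{eq:bij}
n\|b_{ij}\|_{ij}^2\leq4S\,\|\varphi_{ij}\|_{ij}^2 .
\end{equation}
As a function of $k_j$, $\varphi_{ij}$ only has levels above $\ell'$, so $\|\varphi_{ij}\|^2_{ij}\leq(2/R)\|\varphi_{ij}\|_i^2$. Using $\|\sum_jb_{ij}\|_i^2\leq n\sum_j\|b_{ij}\|_i^2$, we obtain
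\begin{equation}\label{eq:B}
\|B_i\varphi\|_i^2\leq\frac{8S}{R}\sum_{j:\,j\neq i}\|\varphi_{ij}\|_i^2 .
\end{equation}

This bound improves when $\varphi$ depends on $k_i$ only through its cell $U\in\cP_{\ell-1}$. Let $y(U,b)$ be the value of $\varphi_{ij}$ for $k_i\in U$ and $k_j=b$. We view it as an element of the weighted Hilbert space of the remaining variables. Then
\[
n\|b_{ij}\|^2_{ij}=\frac n{K^3}\sum_U\sum_{a\in U}\Big\|\sum_bV(a,b)y(U,b)\Big\|^2\leq\sum_U\frac{m\|V^U\|_{op}^2}{|U|}\cdot\frac{|U|}{K^2}\sum_b\|y(U,b)\|^2 .
\]
By \eqref{eq:C2}, this is at most $\|\varphi_{ij}\|_{ij}^2/32$. For such $\varphi$, the factor $4S$ in \eqref{eq:bij} thus becomes $1/32$, and the factor $8S/R$ in \eqref{eq:B} becomes $1/(16R)$.

Since $DR^2\leq m$, adding \eqref{eq:Bprime} and \eqref{eq:B} yields, for all $\varphi\in\cH_d$,
\begin{equation}\label{eq:A}
\|A_i\varphi\|_i^2\leq\frac{25S}{R}\sum_{j:\,j\neq i}\|\nabla_{ij}\varphi\|_i^2 .
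\end{equation}
By \eqref{eq:I1}, the norm $\eta_d$ of $A_i$ on $(\cH_d,\|\cdot\|_i)$ satisfies $\eta_d^2\leq25Sd(1+d/p)/R$. In particular, $\eta_d\leq d/10$ for all $d\geq1$, and $\eta_{d_0}^2\leq50Sd_0/R\leq1$.

\paragraph{The first term.}
Write $g=g'+g''$, with $g''=Q^i_{\ell-1}g$. The improved form of \eqref{eq:B} applies to $g'$. As a function of $k_i$, $g''_{ij}$ only has levels at least $\ell$, so $\|g''_{ij}\|_i^2\leq\|g''_{ij}\|_w^2/(128S)$. Therefore
\[
\|B_ig'\|_i^2\leq\frac1{16R}\sum_{j:\,j\neq i}\|g'_{ij}\|_w^2\qquad\text{and}\qquad\|B_ig''\|_i^2\leq\frac1{16R}\sum_{j:\,j\neq i}\|g''_{ij}\|_w^2 .
\]
The functions $g'_{ij}$ and $g''_{ij}$ are orthogonal. By \eqref{eq:compare}, we get $\|B_ig\|_w^2\leq\frac18\sum_{j\neq i}\|g_{ij}\|_w^2$. We sum over $i$, and apply \eqref{eq:I2} to $Q^j_{\ell'}g$ for each $j$:
\begin{equation}\label{eq:first}
\sum_i\|B_ig\|_w^2\leq\frac14\sum_j\|Q^j_{\ell'}g\|_w^2=\frac14\,\pi_w[N_{\ell'}]\,\|g\|_w^2 .
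\end{equation}

\paragraph{The other three terms.}
By \eqref{eq:I1}, we have $\sum_{i,j}\|\nabla_{ij}g\|_w^2\leq2d_0\|g\|_w^2$. With \eqref{eq:compare} and \eqref{eq:Bprime}, this gives
\[
\sum_i\|B'_ig\|_w^2\leq\frac{8SDd_0R^2}{m}\,\|g\|_w^2=\frac{8SDd_0}{m^{1/3}}\,\|g\|_w^2 .
\]
Since $\eta_{d_0}\leq1$, we have $\|(e^{-A_i}-I+A_i)g\|_i\leq\eta_{d_0}\|A_ig\|_i$. With \eqref{eq:compare} and \eqref{eq:A}, this gives
\[
\sum_i\|(e^{-A_i}-I+A_i)g\|_w^2\leq\frac{(50Sd_0)^2}{m^{1/3}}\,\|g\|_w^2 .
\]
Finally, $h_d\in\cH_d$ implies $\|h_d\|_w\leq R^{D/2}\|h_d\|\leq R^{D/2}2^{-d/2}$. Hence
\[
\Big(\sum_i\|e^{-A_i}(h-g)\|_w^2\Big)^{1/2}\leq\sqrt{nR}\,R^{D/2}\sum_{d>d_0}e^{d/10}2^{-d/2}\leq4n^{-4}\leq4n^{-3}\|g\|_w .
\]

We now apply the triangle inequality to \eqref{eq:identity}, for the norm $(\sum_i\|\cdot\|_w^2)^{1/2}$, and divide by $\|g\|_w$. By \eqref{eq:number} and \eqref{eq:first},
\[
\pi_w[N_\ell]^{1/2}\leq\frac12\,\pi_w[N_{\ell'}]^{1/2}+C\,\frac{SD\log n}{m^{1/6}}+\frac4{n^3}.
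\]
The last two terms add up to at most $1/8$ when $c$ is small enough. This proves the lemma.

\section{Proof of Corollaries~\ref{cor:tree} and~\ref{cor:chain}}\label{app:cor}

\subsection{The tree}
Here $\Gamma=\sum_u\gamma_u\psi_u\psi_u^T$ has a constant diagonal. The $\psi_u$ are orthogonal eigenvectors, with eigenvalues $|u|\gamma_u=\bar\Delta^2\sqrt{|u|/2}$. Let $q=\lceil\log_2(64s)\rceil$ and $L=\lfloor J/q\rfloor-1$. Let $\cP_\ell$ be the partition into dyadic intervals of size $K2^{-\ell q}$.

The matrix $\Gamma_\ell$ keeps exactly the nodes with $|u|\leq K2^{-\ell q}$. So $\Gamma_\ell P_\ell=0$, which implies \eqref{eq:C1}. For a cell $U$ of $\cP_{\ell-1}$,
\[
\frac m{p|U|}\|\Gamma_\ell^U\|_{op}^2\leq\frac{s\,2^{-q}}2\leq\frac1{128}.
\]
Also $\sum_b\Gamma_\ell(a,b)^2\leq\sum_{u\ni a}|u|\gamma_u^2=J\bar\Delta^4/2$, so \eqref{eq:C3} holds with $S=Js$. Finally, $|\cP_L|/K\leq2^{-q}\to0$. It remains to check the conditions on $D$ in Theorem~\ref{thm:main}(a). Put $\theta=3\log(128S)/\log m$.

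In case (i), $L\geq(1-o(1))\log(K)/(\rho\log\log n)$ and $\log(1/\theta)=(1-o(1))\log\log n$. So $\theta^{-L}\geq K^{1/\rho-o(1)}\geq2D$. Moreover, $m^{1/6}\geq K$ and $S$ is polylogarithmic, so $SD\log n=o(m^{1/6})$.

In case (ii), $L\geq(1-o(1))\log\log n$ and $\theta\to0$, so $\theta^{-L}$ exceeds every power of $\log n$. Moreover, $SD\log n=n^{o(1)}$.

\subsection{The chain}
Let $a_0=\lceil\log_2\sqrt m\rceil$ and $L=\lceil(\log m)^3\rceil$. Let $\cP_\ell$ consist of the cell $U_\ell=\{a_0+\ell+1,\ldots,K-\ell-1\}$ and of singletons. Then $|\cP_L|=a_0+2L+2=o(K)$, and $|U_\ell|\geq K/2$ for $n$ large.

For $a\in U_0$, the $a$-th row of $\Gamma$ is $\bar\Delta^2(e_{a-1}+2e_a+e_{a+1})$. In particular, the diagonal is constant on $U_0$. The rows of $\Gamma_\ell$ outside $U_\ell$ vanish. Each row inside $U_\ell$ is a row of $\Gamma$ minus the average of these rows. It is therefore supported in $U_{\ell-1}$ and sums to zero, which gives \eqref{eq:C1}. Its norm is at most $2\sqrt6\bar\Delta^2$, which gives \eqref{eq:C3} with $S=24s$.

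Finally, $\|\Gamma_\ell\|_{op}\leq4\bar\Delta^2$, and the assumption on $\bar\Delta^2$ reads $s\leq K/4096$. So the left-hand side of \eqref{eq:C2} is at most $32s/K\leq1/128$ for $U=U_{\ell-1}$. It is zero for the singletons. Theorem~\ref{thm:main}(b) applies.

\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

Let $\eta=n^{-1/5}$. Since $m\geq\sqrt n$, Chernoff's bound shows that all the clusters have size in $[(1-\eta)m,(1+\eta)m]$, with probability at least $1-n^{-2}$. We condition on such labels. The columns of $Y$ are then i.i.d.\ centered Gaussian vectors, with covariance $(\1_{i=j}+\Gamma(k_i,k_j)/p)_{i,j}$. We use two standard bounds, each valid with probability at least $1-n^{-4}$ for $q\geq\log n$.
\begin{itemize}
\item[(F1)] (Bernstein's inequality.) Consider $q$ i.i.d.\ centered Gaussian pairs, with variances at most $\omega$ and $\omega'$. The sum of their products is within $C\sqrt{\omega\omega'q\log n}$ of its mean.
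\item[(F2)] (Koltchinskii and Lounici \cite{KL17}.) The empirical covariance $\hat\Sigma$ of $q$ i.i.d.\ $\mathcal N(0,\Sigma)$ vectors satisfies $\|\hat\Sigma-\Sigma\|_{op}\leq C\big(\sqrt{\|\Sigma\|_{op}\,r/q}+r/q\big)$, where $r=\mathrm{Tr}(\Sigma)+\|\Sigma\|_{op}\log n$.
\end{itemize}

By induction on the depth, it is enough to show that every true set $I=\{i:k_i\in u\}$ is bisected correctly. Fix a node $u$. Put $N=m|u|$, $\gamma=\gamma_u$ and $\sigma_i=\psi_u(k_i)$. We have $N\gamma^2=sp/2$ and $\sqrt{s\log(n)/2}\leq\gamma\leq\sqrt p$. So
\[
\zeta=\sqrt{\log(n)\,(s^{-1}+\gamma^{-1})}
\]
is as small as we wish when $C_0$ is large.

\paragraph{The signal.}
Let $A$ be the $I\times u$ membership matrix, so that $\|A^TA-mI\|_{op}\leq\eta m$. The matrix $\Theta=(\Gamma(k_i,k_j))_{i,j\in I}$ decomposes as
\[
\Theta=\gamma'\,\1\1^T+\gamma\,\sigma\sigma^T+\Theta',\qquad\Theta'=A\Gamma'A^T,\qquad\Gamma'=\sum_{u'\subsetneq u}\gamma_{u'}\psi_{u'}\psi_{u'}^T,
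\]
where $\gamma'\leq3\gamma$ collects the ancestors of $u$. Since $\|\Gamma'\|_{op}\leq|u|\gamma/\sqrt2$, we have $\|\Theta'\|_{op}\leq0.8N\gamma$ and $\|\Theta\|_{op}\leq CN\gamma$.

Let $v=H\sigma/\|H\sigma\|$, where $\|H\sigma\|^2=(1+O(\eta))N$. We can write $v=Ay$, with $y\in\mathrm{span}(\1,\psi_u)$ and $\|y\|\leq2/\sqrt m$. As $\Gamma'y=0$,
\begin{equation}\label{eq:leak}
\Theta'v=A\Gamma'(A^TA-mI)y,
\end{equation}
and so $\|\Theta'v\|\leq C\eta N\gamma$. It follows that $H\Theta H$ is within $C\eta N\gamma$, in operator norm, of $N\gamma\,vv^T+B$. Here $B=(I-vv^T)H\Theta'H(I-vv^T)$ satisfies $Bv=0$ and $\|B\|_{op}\leq0.8N\gamma$.

\paragraph{The PCA step.}
The columns of $Y_I$ have covariance $\Sigma=I+\Theta/p$. We have $\|\Sigma\|_{op}\leq1+CN\gamma/p$, and $r\leq CN$ because $\Gamma(a,a)\leq2\bar\Delta^2\leq2\sqrt p$. By (F2), the matrix $(p/p')HY'_I(Y'_I)^TH$ is within
\[
C\big(\sqrt{pN}+N\sqrt\gamma\big)\leq CN\gamma\,\zeta/\sqrt{\log n}
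\]
of $pH+H\Theta H$. We apply the Davis--Kahan theorem on the range of $H$, with the gap $0.2N\gamma$. For a suitable sign of $\hat v$, it gives
\begin{equation}\label{eq:DK}
\sqrt{\log n}\,\|\hat v-v\|\leq C\zeta+o(1).
\end{equation}

\paragraph{The sign step.}
We condition on $Y'$, which is independent of $Y''$ given the labels. The mean of $(p/p')T_i$ is $\sum_{j\neq i}\Theta_{ij}\hat v_j$. Every row of $\Gamma$ has squared norm $J\bar\Delta^4/2=JN\gamma^2/m$, so every row of $\Theta$ has norm at most $C\gamma\sqrt{N\log n}$. By \eqref{eq:DK}, replacing $\hat v$ by $v$ changes the mean by at most $(C\zeta+o(1))\gamma\sqrt N$. Next,
\[
\sum_{j\neq i}\Theta_{ij}v_j=\gamma\sigma_i\|H\sigma\|+(\Theta'v)_i-\Theta_{ii}v_i .
\]
By \eqref{eq:leak} and the same row bound, $|(\Theta'v)_i|\leq C\eta\gamma\sqrt{N\log n}$. Also $|\Theta_{ii}v_i|\leq C\bar\Delta^2/\sqrt N\leq C\gamma$. The mean of $(p/p')T_i$ is therefore $\gamma\sqrt N(\sigma_i+O(\zeta)+o(1))$.

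The variable $T_i$ is a sum of $p'$ i.i.d.\ products of Gaussians, with variances at most $3$ and $\|\Sigma\|_{op}$. By (F1), it deviates from its mean by at most $C\sqrt{(p+N\gamma)\log n}\leq C\zeta\gamma\sqrt N$. For $C_0$ and $n_0$ large enough, $T_i$ thus has the sign of $\sigma_i$. A union bound over the nodes and their points concludes the proof.

\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

We condition on balanced labels, as in Appendix~\ref{app:tree}. We have $\gamma_0=\sqrt{sp}\leq p$, $\Gamma(1,1)=3\gamma_0/2$, and $\Gamma(a,a)\leq3\gamma_0/4$ for $a\geq2$. By (F1), each $\|Y_i\|^2$ is within $C\sqrt{p\log n}<\gamma_0/4$ of $p+\Gamma(k_i,k_i)$. Hence $\hat G_1=G_1^*$.

Let $\bar Y^*_a$ be the centroid of the true cluster $G_a^*$, and let $i$ satisfy $k_i>a$. The inner product $\langle Y_i,\bar Y^*_a\rangle$ has mean $\Gamma(k_i,a)=\gamma_a\1_{k_i=a+1}$. It is a sum of $p$ i.i.d.\ products of Gaussians, with variances at most $3$ and $2/m+3\gamma_a/p$. By (F1), it deviates from its mean by at most
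\[
C\sqrt{(p/m+\gamma_a)\log n}.
\]
This is smaller than $\gamma_a/2$, because $\gamma_a^2\geq sp/m$ and $\gamma_a\geq\sqrt{sK}\geq(\log n)^2$. By a union bound, all these estimates hold together with probability at least $1-1/n$. On this event, $\hat G_a=G_a^*$ for every $a$, by induction.

\end{document}
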